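# Stochastic Linear-Quadratic Control with Wide-Band Control-Dependent Noise: White-Noise Limits and Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient converges globally for the infinite-horizon stochastic linear-quadratic (SLQ) problem in Itô form. We determine what happens when the noise that multiplies the state and the control has a small positive correlation time $\varepsilon^2$. We assume positive definite weights, a scalar noise generated by a finite Markov chain, and a controller that may observe this chain. If the control is held over periods of length $h$, with $\varepsilon^2\ll h\ll1$, the limit of the optimal cost is given by a Riccati equation that depends on $\lim\varepsilon/h$. When the diffusion is controlled and the Itô value is finite, that value is recovered if and only if $h\gg\varepsilon$. Under continuous control, the limit is a different SLQ problem in which part of the state becomes an input.

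For the Stratonovich model, which describes a fixed continuous feedback, the static stabilizers can be disconnected, the cost can have exponentially many local minimizers, and its minimum is NP-hard to approximate within some constant factor. A linear high-pass filter, with periodic gains in general, removes this obstacle. Policy gradient on a reduced problem, started at a stabilizer, yields such controllers with cost arbitrarily close to the infimum over all continuous semimartingale controls.

**Keywords:** stochastic linear-quadratic control, control-dependent noise, wide-band noise, Stratonovich equation, policy gradient method, NP-hardness

## 1 Introduction

Linear-quadratic problems are the standard test for the theory of reinforcement learning. Their cost is nonconvex in the feedback gain, yet policy gradient finds the optimum (Fazel et al., 2018; Fatkhullin and Polyak, 2021). This remains true with multiplicative noise in discrete time (Gravell et al., 2021). Zhang and Jia (2024) proved it for the Itô system
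$$dX=(AX+Bu)\,dt+(CX+Du)\,dW,$$
denoted $[A,C;B,D]$, whose distinctive feature is that the control enters the diffusion.

That feature also makes the model delicate. When control-dependent noise describes an actuator or a muscle (Harris and Wolpert, 1998), Brownian motion stands in for a process with a short but positive correlation time. A fast controller can react within this time, and the Itô integral excludes such reactions by construction. We ask which problem is really being approximated, and whether policy gradient solves it.

Let $\alpha$ be a finite Markov chain, let $\xi$ be a centered function of its state, and put $\alpha^\varepsilon(t)=\alpha(t/\varepsilon^2)$. We study
$$\dot X=AX+Bu+\varepsilon^{-1}\xi(\alpha^\varepsilon(t))\,(CX+Du)\tag{1.1}$$
with the cost
$$J(u)=\mathbb E\int_0^\infty\big(X^\top QX+u^\top Ru\big)\,dt.\tag{1.2}$$
Here $X\in\mathbb R^n$ and $u\in\mathbb R^m$. The integral of the noise tends to a standard Brownian motion as $\varepsilon\to0$.

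**Related work.** The Itô theory goes back to Wonham (1968) and Willems and Willems (1976); see Yong and Zhou (1999) and Rami and Zhou (2000). Recent work treats the computation of an initial stabilizer (Zhang and Jia, 2025) and sampled measurements (Cheng and Chen, 2026).

For a fixed smooth feedback, wide-band noise leads to the Stratonovich equation (Wong and Zakai, 1965). Our averaging arguments use the perturbed Lyapunov functions of Blankenship and Papanicolaou (1978). Kushner and Runggaldier (1987) and Kushner (1990) showed that controls designed for a limit diffusion are nearly optimal under wide-band noise. Zhang and Yin (1999) averaged linear-quadratic problems with fast switching and bounded coefficients. To our knowledge, none of these results lets the control multiply the wide-band noise.

This case is known to be singular. Pathwise control problems can degenerate when the control multiplies a rough signal (Diehl et al., 2017), and pathwise integrals admit arbitrage (Shiryaev, 1998). For given dynamics, the passage from Stratonovich to Itô occurs when a relaxation time or delay is comparable to the correlation time (Kupferman et al., 2004; Pesce et al., 2013). We are not aware of an earlier identification of the limiting optimal cost.

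Stabilization by Stratonovich noise is due to Arnold et al. (1983). Hardness in linear control is usually tied to restricted information, as in static output feedback (Löfberg, 2026), whereas full-order LQG control has no spurious local minima (Zheng and Tang, 2026). Our hard instances have full state information and an unstructured gain.

**Contribution.** The model is known throughout, there is one scalar noise, and $Q$, $R$ and $\mathbb EX(0)X(0)^\top$ are positive definite.

1. *Static gains.* In the Stratonovich model, connectedness and gradient domination both fail. Approximating the best static gain's cost within some constant factor is NP-hard, even when a stabilizer is supplied (Lemma 3.1, Theorem 3.1).
2. *Sampled control.* For a controller that observes the chain and holds its input for a time $h$, we find the limit of the optimal cost when $\varepsilon^2\ll h\ll1$ (Theorem 4.1). The Itô problem, with Wong–Zakai corrected coefficients, is the limit when $h$ is much larger than the *square root* of the correlation time. This threshold is sharp if $D\ne0$ and the Itô value is finite (Corollary 4.1).
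3. *Continuous control.* With the same information and no hold, the limit is an SLQ problem of dimension $n-\operatorname{rank}D$ (Theorem 4.2). It depends on the law of the noise through one number, which the power spectrum does not determine.
4. *Policy gradient.* We solve the Stratonovich problem over all continuous semimartingale controls. Its infimum is approached by linear controllers that see only $X$, and gradient descent on the reduced problem computes them from any stabilizer of that problem (Theorem 5.1, Corollary 5.1).

The mechanism is simple. The control $u=\varepsilon\xi Nx$ costs $O(\varepsilon^2)$ but produces the drift $\xi^2DNx$, so every direction in the range of $D$ can be actuated for free. If the control is held for a time $h$, only a displacement of order $\varepsilon$ per period is predictable, and the extra drift has size $\varepsilon/h$.

Section 2 states the problems. Section 3 treats static gains, Section 4 the limits, and Section 5 gradient methods. Section 6 gives two examples. Auxiliary lemmas and the proofs for Section 3 are in the appendices.

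**Notation.** We identify a symmetric matrix with its quadratic form and write $|x|_P^2=x^\top Px$. The relations $\succ$ and $\succeq$ refer to the semidefinite order. $D^+$ is the pseudoinverse, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot\rangle$ is the average over the stationary law of $\alpha$.

## 2 Preliminaries and problem statement

### 2.1 Mean-square stabilizability

Consider a general Itô system with control $a$,
$$dx=(A_0x+B_0a)\,dt+\sum_j(C_jx+D_ja)\,dW_j .$$
Let its running cost $c(x,a)$ be a positive definite quadratic form, and let $\Sigma=\mathbb Ex(0)x(0)^\top\succ0$. A gain $K$ is a *stabilizer* if $a=Kx$ gives $\mathbb E|x(t)|^2\to0$ for every initial state. Put
$$x^\top(\mathcal L_KP)x=2x^\top P(A_0+B_0K)x+\sum_j|(C_j+D_jK)x|_P^2 .$$
The next two lemmas are standard; see Rami and Zhou (2000).

**Lemma 2.1.** *The following are equivalent: $K$ is a stabilizer; $\mathcal L_KP\prec0$ for some $P\succ0$; $\mathcal L_K^*Y\prec0$ for some $Y\succ0$. In that case $-\mathcal L_K$ and $-\mathcal L_K^*$ have order-preserving inverses. With $\Theta(x)=c(x,Kx)$, the cost of $K$ is $\operatorname{Tr}(P_K\Sigma)=\operatorname{Tr}(\Theta Y_K)$, where $\mathcal L_KP_K+\Theta=0$ and $\mathcal L_K^*Y_K+\Sigma=0$.*

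Let $V\in[0,\infty]$ be the infimum of the cost over adapted controls, and define the Hamiltonian
$$\mathcal H_P(x,a)=2x^\top P(A_0x+B_0a)+\sum_j|C_jx+D_ja|_P^2+c(x,a).$$

**Lemma 2.2.** *We have $V=\sup\{\operatorname{Tr}(P\Sigma):P\succeq0,\ \mathcal H_P\text{ is positive definite}\}$. The value is finite if and only if a stabilizer exists. Then $V=\operatorname{Tr}(P^*\Sigma)$, where $P^*\succ0$ solves $\min_a\mathcal H_{P^*}=0$, and the minimizing gain is an optimal stabilizer.*

*Proof.* Finite cost forces $\liminf_t\mathbb E|x(t)|^2=0$. Itô's formula therefore gives $\operatorname{Tr}(P\Sigma)\le V$ whenever $\mathcal H_P\ge0$.

The value matrices $P_t\succ0$ for horizon $t$ increase with $t$ and solve $\dot P_t=\min_a\mathcal H_{P_t}$ (Yong and Zhou, 1999, Chapter 6). Hence $\mathcal H_{P_t}\ge0$, and $\mathcal H_{(1-\eta)P_t}\ge\eta c$ for $0<\eta<1$. If $P_t$ is unbounded, both $V$ and the supremum are infinite. Otherwise $P_t$ converges to a solution $P^*$ of the algebraic equation. By Lemma 2.1, its gain is a stabilizer with cost $\operatorname{Tr}(P^*\Sigma)$. ∎

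### 2.2 Problem statement

We make the following assumptions.

- $Q\succ0$, $R\succ0$ and $\Sigma_0=\mathbb EX(0)X(0)^\top\succ0$.
- The chain $\alpha$ is finite, irreducible, stationary and independent of $X(0)$. Its generator is $\Gamma$.
- $\langle\xi\rangle=0$ and $2\langle\xi\psi\rangle=1$, where $\psi$ solves $\Gamma\psi=-\xi$ with $\langle\psi\rangle=0$.

The last condition normalizes the noise intensity. Recall that if $\langle\phi\rangle=0$, then $e^{t\Gamma}\phi$ decays exponentially, and $\Gamma\rho=\phi$ has a solution $\rho$ that is unique up to a constant.

Let $\hat\psi=\psi-\langle\xi^2\psi\rangle/\langle\xi^2\rangle$, and define
$$\sigma^2=\langle\psi^2\rangle,\qquad \nu=\langle(\xi\hat\psi-\tfrac12)^2\rangle,\qquad \xi\hat\psi=\tfrac12+\sqrt\nu\,\chi,$$
with $\chi=0$ if $\nu=0$. Then $\langle\chi\rangle=\langle\xi\chi\rangle=0$, and $\langle\chi^2\rangle=1$ if $\nu>0$. For a two-state chain, $1$ and $\xi$ span all functions, so $\nu=0$.

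**The wide-band problem.** For $h>0$, let $V(\varepsilon,h)$ be the infimum of (1.2) subject to (1.1), over controls that are adapted to $X(0)$ and $\alpha^\varepsilon$ and constant on each interval $[kh,(k+1)h)$. For $h=0$, all progressively measurable controls are allowed.

**The Stratonovich problem (S).** Minimize (1.2) over continuous semimartingale controls, subject to
$$dX=(AX+Bu)\,dt+(CX+Du)\circ dW.$$
With $\tilde A=A+\frac12C^2$ and $\tilde B=B+\frac12CD$, this equation reads
$$dX=(\tilde AX+\tilde Bu)\,dt+\tfrac12D\,d[u,W]+(CX+Du)\,dW.\tag{2.1}$$

Two families of Itô problems will appear as limits.

**Problem $(\mathrm I_\beta)$**, for $0\le\beta<\infty$, has controls $u,w\in\mathbb R^m$ and independent Brownian motions $W,W'$:
$$dx=(\tilde Ax+\tilde Bu+\beta\sigma Dw)\,dt+(Cx+Du)\,dW+Dw\,dW'.$$
Its running cost is $|x|_Q^2+|u|_R^2+|w|_R^2$, its initial state is $X(0)$, and its value is $V_\beta$. Thus $V_0$ is the usual Itô value of $[\tilde A,C;\tilde B,D]$. Put
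$$H_P(x,u)=2x^\top P(\tilde Ax+\tilde Bu)+|Cx+Du|_P^2+|x|_Q^2+|u|_R^2 .$$
The minimized Hamiltonian of $(\mathrm I_\beta)$ is
$$\operatorname{Ric}_\beta(P)=\min_uH_P(\cdot,u)-\beta^2\sigma^2PD(R+D^\top PD)^{-1}D^\top P.\tag{2.2}$$

**Problem $(\mathrm R_\nu)$** is the reduced problem. Let $r=\operatorname{rank}D$. Let the columns of $U$ be an orthonormal basis of the range of $D$, and let the rows of $\Pi$ be an orthonormal basis of its orthogonal complement. Put
$$T=\Pi^\top-U(U^\top QU)^{-1}U^\top Q\Pi^\top .$$
Every $x$ is uniquely $Tz+Uv$, with $z=\Pi x$, and the two terms are $Q$-orthogonal. The state of $(\mathrm R_\nu)$ is $z\in\mathbb R^{n-r}$, with $z(0)=\Pi X(0)$. Its controls are $v\in\mathbb R^r$ and $u,u'\in\mathbb R^m$:
$$dz=\Pi\big(\tilde Ax+\tilde Bu+\sqrt\nu\,CDu'\big)\,dt+\Pi Cx\,dW,\qquad x=Tz+Uv.\tag{2.3}$$
The running cost is $|x|_Q^2+|u|_R^2+|u'|_R^2$. For $P=\Pi^\top\hat P\Pi$, the Hamiltonian at $\hat P$ is
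$$H_P(x,u)+2\sqrt\nu\,x^\top PCDu'+|u'|_R^2.\tag{2.4}$$

We denote the value by $\hat V_\nu$ and the cost of a stabilizer $\hat K$ by $\hat J(\hat K)$, and we set $V_\infty=\hat V_0$. If $\hat K$ has row blocks $K_v,K_u,K_{u'}$, we write $K=K_u\Pi$ and $K'=K_{u'}\Pi$. When $\nu=0$, the control $u'$ is deleted and $K'=0$. When $r=n$, there is no state, the empty gain counts as a stabilizer, and $\hat V_\nu=0$.

## 3 The feasible set and the cost of static gains

In this section $u=KX$ for an arbitrary constant matrix $K$. Equation (2.1) becomes
$$dX=\big(A+BK+\tfrac12(C+DK)^2\big)X\,dt+(C+DK)X\,dW .$$
Let $\mathcal K^\circ$ be the set of gains for which this equation is mean-square stable, and let $J^\circ(K)$ be the cost. For $K\in\mathcal K^\circ$, this is the limit of the cost of $K$ in (1.1), by Lemma A.1 and the remark after it.

In the Itô model, the stabilizers form a connected set and the cost is gradient dominated on sublevel sets (Zhang and Jia, 2024). Neither property survives.

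**Lemma 3.1.** *The set $\mathcal K^\circ$ can be disconnected, already for $n=m=2$.*

An example is given in Appendix B.

**Theorem 3.1.** *There is an absolute constant $c>1$ with the following properties. Consider Stratonovich problems with rational data, $m=n$, $B=C=0$, $A$ diagonal, $R=I$, and $D,Q$ positive multiples of $I$, given together with a gain in $\mathcal K^\circ$.*

*a. It is NP-hard to approximate $\min_{\mathcal K^\circ}J^\circ$ within the factor $c$.*

*b. For every odd $n\ge5$, there is such a problem for which $J^\circ$ has at least $2^{n-1}$ local minimizers, in distinct components of a sublevel set. One of them has cost at least $c\min J^\circ$.*

The proof is in Appendix C. One fast stable coordinate turns the Wong–Zakai term into a rank-one drift $bg^\top$. The gain must then choose an actuator $b$ as well as a feedback $g$, and the signs of $b$ encode a cut in a graph.

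## 4 The limit of the optimal cost

### 4.1 Sampled control

**Theorem 4.1.** *Let $\varepsilon,h\to0$ with $\varepsilon^2/h\to0$ and $\varepsilon/h\to\beta\in[0,\infty]$. Then $V(\varepsilon,h)\to V_\beta$ in $[0,\infty]$.*

*Proof.* Fix a symmetric $P$, a gain $K$, and symmetric matrices $S_i$ with $\langle S\rangle=0$. Lemma A.2 provides a quadratic form $\Phi(x,i)=|x|_P^2+o(1)|x|^2$. Over one period that starts at $(x,i)$ with input $u$, the expected cost plus the expected increment of $\Phi$ equals $h$ times
$$H_P(x,u)+2\frac\varepsilon h\,\psi_h(i)\,x^\top PD(u-Kx)-x^\top S_ix+o(1)(|x|^2+|u|^2),\tag{4.1}$$
where $\psi_h\to\psi$.

Summing over periods gives two principles.

- If (4.1) is nonnegative for all $x,u,i$, then $V(\varepsilon,h)\ge\operatorname{Tr}(P\Sigma_0)-o(1)$. Here we use that finite cost implies $\sum_k\mathbb E|X(kh)|^2<\infty$, by (A.2).
- If $P\succ0$ and (4.1) is nonpositive under some feedback, that feedback costs at most $\operatorname{Tr}(P\Sigma_0)+o(1)$.

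*The case $\beta<\infty$.* Take $K=0$ and $P\succeq0$. Put
$$m_i(x)=\min_u\big\{H_P(x,u)+2\beta\psi(i)\,x^\top PDu\big\},\qquad S_i=m_i-\langle m\rangle .$$
Completing the square and using $\langle\psi\rangle=0$ gives $\langle m\rangle=\operatorname{Ric}_\beta(P)$. Without its $o(1)$ terms, (4.1) therefore has minimum $\operatorname{Ric}_\beta(P)(x)$ over $u$, for every $i$.

If $\operatorname{Ric}_\beta(P)\succ0$, then (4.1) is eventually positive definite. Lemma 2.2 gives $\liminf V(\varepsilon,h)\ge V_\beta$.

If $V_\beta<\infty$, let $P_\beta$ be the Riccati solution and take $P=(1+\eta)P_\beta$ with $\eta>0$. Then $\operatorname{Ric}_\beta(P)\prec0$. The feedback that attains $m_i$ gives $\limsup V(\varepsilon,h)\le(1+\eta)V_\beta$.

*The case $\beta=\infty$.* For the lower bound, take $S=0$ and $P=\Pi^\top\hat P\Pi\succeq0$ with $H_P$ positive definite. The second term of (4.1) vanishes because $PD=0$. Lemma 2.2 and (2.4) give $\liminf V(\varepsilon,h)\ge\hat V_0$.

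For the upper bound, suppose $\hat V_0<\infty$. Lemma A.3 provides $P\succ0$, $K$ and $N$ with $\operatorname{Tr}(P\Sigma_0)\le\hat V_0+\eta$ and
$$H_P(x,Kx)+2x^\top PDNx<0\qquad(x\ne0).\tag{4.2}$$
Choose
$$u=Kx+\frac{h\,\psi(i)}{\varepsilon\sigma^2}Nx,\qquad x^\top S_ix=2\Big(\frac{\psi(i)^2}{\sigma^2}-1\Big)x^\top PDNx .$$
Then (4.1) converges to the left side of (4.2), and the second principle applies. ∎

**Corollary 4.1.** *Suppose $D\ne0$ and $V_0<\infty$. Let $\varepsilon,h\to0$ with $\varepsilon^2/h\to0$. Then $V(\varepsilon,h)$ converges to the Itô value $V_0$ if and only if $\varepsilon/h\to0$.*

*Proof.* By passing to subsequences, it suffices to show that $V_\beta<V_0$ for $0<\beta\le\infty$.

Let $P_0\succ0$ be the Riccati solution of $(\mathrm I_0)$, and let $0<\beta<\infty$. By (2.2), $\Delta=-\operatorname{Ric}_\beta(P_0)$ is positive semidefinite and nonzero. By Lemma 2.1, the gain that attains this minimum stabilizes $(\mathrm I_\beta)$. Its cost is $V_0-\operatorname{Tr}(\Delta Y)<V_0$, where $Y\succ0$ is its matrix $Y_K$.

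Finally, $z=\Pi x$ maps each trajectory of $(\mathrm I_\beta)$ to a trajectory of $(\mathrm R_0)$ of no larger cost. Hence $V_\infty\le V_\beta$. ∎

**Remark.** Let $K$ be the optimal Itô gain. Taking $u=Kx$, $S=0$ and $P=(1+\eta)P_0$ in (4.1) shows that holding $KX(kh)$ costs at most $V_0+o(1)$ whenever $h\gg\varepsilon^2$. So the Itô design delivers its predicted cost throughout this regime, and is asymptotically optimal for $h\gg\varepsilon$. The better controllers in Theorem 4.1 read the chain at the sampling instants. We do not treat controllers that see only the samples $X(kh)$, or the regime $h\asymp\varepsilon^2$.

### 4.2 Continuous control

**Theorem 4.2.** *As $\varepsilon\to0$, $V(\varepsilon,0)\to\hat V_\nu$ in $[0,\infty]$. Moreover, let $\hat K$ be a stabilizer of $(\mathrm R_\nu)$ and let $\eta>0$. There is a matrix $N$ such that the feedback*
$$u=\Big(K+\chi(i)K'+\frac{\varepsilon\,\xi(i)}{\langle\xi^2\rangle}N\Big)X,\qquad i=\alpha^\varepsilon(t),\tag{4.3}$$
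*satisfies $\limsup_{\varepsilon\to0}J(u)\le\hat J(\hat K)+\eta$.*

*Proof.* For $P=\Pi^\top\hat P\Pi\succeq0$, put $M=PC+C^\top P$ and
$$G_i(x,u)=H_P(x,u)+2\sqrt\nu\,\chi(i)\,x^\top M(Cx+Du).$$
Since $PD=0$ and $\xi\hat\psi=\frac12+\sqrt\nu\chi$, we also have
$$G_i(x,u)=2x^\top P(Ax+Bu)+2\xi(i)\hat\psi(i)\,x^\top M(Cx+Du)+|x|_Q^2+|u|_R^2.\tag{4.4}$$

*Lower bound.* Suppose that (2.4) is positive definite, and let $m_i(x)=\min_uG_i(x,u)$. Since $MD=PCD$ and $D^\top PD=0$,
$$\langle m\rangle(x)=\min_uH_P(x,u)-\nu\,|D^\top C^\top Px|_{R^{-1}}^2 .$$
This is the minimum of (2.4) over $(u,u')$, so $\langle m\rangle\succ0$.

Solve $\Gamma S=\langle m\rangle-m$, and set
$$\Phi(x,i)=x^\top\big(P+\varepsilon\hat\psi(i)M+\varepsilon^2S_i\big)x .$$
Apply the generator of $(X,\alpha^\varepsilon)$ to $\Phi$ and add the running cost. The terms of order $\varepsilon^{-1}$ cancel, because $\Gamma\hat\psi=-\xi$ and $PD=0$. By (4.4), what remains is
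$$G_i(x,u)-m_i(x)+\langle m\rangle(x)+O(\varepsilon)(|x|^2+|u|^2).$$
For small $\varepsilon$, this is nonnegative for all $x,u,i$.

If $J(u)<\infty$, Dynkin's formula applies, and $\mathbb E|X(t)|^2\to0$ along a sequence of times. Thus $J(u)\ge\operatorname{Tr}(P\Sigma_0)-O(\varepsilon)$. Lemma 2.2 gives $\liminf V(\varepsilon,0)\ge\hat V_\nu$.

*Upper bound.* Put $K_i=K+\chi(i)K'$ and
$$A_i=A+BK_i,\qquad C_i=\xi(i)(C+DK_i),\qquad \Theta_i=Q+K_i^\top RK_i .$$
Then $\langle C_i\rangle=0$, because $\langle\xi\rangle=\langle\xi\chi\rangle=0$. Let $\mathcal L$ be the averaged operator of Lemma A.1.

For $P$ as above, the corrector in that lemma can be taken to be $\hat\psi M$. By (4.4),
$$x^\top(\mathcal LP+\langle\Theta\rangle)x=\langle G_i(x,K_ix)\rangle=H_P(x,Kx)+2\sqrt\nu\,x^\top PCDK'x+|K'x|_R^2 .$$
If $\hat P$ is the value matrix of $\hat K$, this vanishes whenever $x=Tz+UK_vz$. Lemma A.3 therefore gives $N$ and a new matrix $P\succ0$ with $\operatorname{Tr}(P\Sigma_0)\le\hat J(\hat K)+\eta$ and
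$$\mathcal LP+PDN+N^\top D^\top P+\langle\Theta\rangle\prec0 .$$
The last term of (4.3) adds $\xi(i)^2DN/\langle\xi^2\rangle+O(\varepsilon)$ to $A_i$, and $O(\varepsilon)$ to $\Theta_i$. Lemma A.1 now bounds the cost of (4.3). If $\hat V_\nu<\infty$, taking $\hat K$ optimal completes the proof. ∎

## 5 Gradient methods and convergence analysis

The feedback (4.3) reads the noise. We now use a controller that reads only the state and depends neither on $\varepsilon$ nor on the chain:
$$\dot y=\lambda(X-y),\quad y(0)=X(0),\qquad u=K(t)X+L(t)(X-y).\tag{5.1}$$
For large $\lambda$, the signal $X-y$ is small, but it has the same martingale part as $X$. The gain $L$ can therefore set the correction $d[u,W]$ in (2.1) while hardly changing $u$.

**Theorem 5.1.** *The value of the Stratonovich problem (S) is $\hat V_0$.*

*Let $\hat K$ be a stabilizer of $(\mathrm R_0)$ and let $\eta>0$. There are $\lambda>0$ and smooth periodic gains $K(t),L(t)$ such that:*

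*a. the cost of (5.1) in (S) is at most $\hat J(\hat K)+\eta$;*

*b. for every noise satisfying Section 2.2, the cost of (5.1) in (1.1) has upper limit at most $\hat J(\hat K)+\eta$ as $\varepsilon\to0$.*

*If $\operatorname{rank}[C\ \ D]=n$, the gains can be taken constant.*

*Proof.* Apply $\Pi$ to (2.1). Since $\Pi D=0$, the process $z=\Pi X$ solves (2.3) with $\nu=0$ and has the same cost. So the value of (S) is at least $\hat V_0$. The reverse inequality follows from (a).

Take $P\succ0$, $K$ and $N$ from Lemma A.3, so that (4.2) holds and $\operatorname{Tr}(P\Sigma_0)\le\hat J(\hat K)+\eta$. Put $\zeta=X-y$. Under (5.1),
$$d[u,W]=(K(t)+L(t))(CX+Du)\,dt.\tag{5.2}$$

*Step 1: the gains.* Choose smooth $1$-periodic functions $\gamma$ and $\vartheta$ such that $0\le\gamma\le1$, $\int_0^1\vartheta=1$, and $\gamma=1$ on the support of $\vartheta$. For $\tau>0$, put
$$K(t)=K+\gamma(t/\tau)\,(N-D^+C-K),\qquad L(t)=2\vartheta(t/\tau)D^+-K(t).$$
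Where $\vartheta\ne0$, we have $DD^+(C+DK(t))=DN$. By (5.2),
$$\tfrac12D\,d[u,W]=\big(\vartheta(t/\tau)DNX+O(|\zeta|)\big)\,dt .$$

*Step 2: the period.* Let $F(t/\tau)$ be the quadratic form
$$H_P(x,K(t)x)+2\vartheta(t/\tau)\,x^\top PDNx .$$
Its mean $\bar F$ differs from the left side of (4.2) by $O(\int_0^1\gamma)$, with a constant independent of $\vartheta$. Fix $\gamma$ and $\vartheta$ with $\int_0^1\gamma$ so small that $\bar F\prec0$. Define
$$P(t)=P+\tau\int_0^{t/\tau}(\bar F-F(s))\,ds .$$
This matrix is periodic, and $P(0)=P$. Fix $\tau$ small. Then $P(t)\succ0$, and for some $c_0>0$,
$$x^\top\dot P(t)x+H_{P(t)}(x,K(t)x)+2\vartheta(t/\tau)\,x^\top P(t)DNx\le-c_0|x|^2 .$$

*Step 3: the filter.* We have $d\zeta=dX-\lambda\zeta\,dt$. Apply Itô's formula to $|X|_{P(t)}^2+b|\zeta|^2$, with $0<b\le1$, and add the running cost. The drift is at most
$$-c_0|X|^2+c_1\big(b|X|^2+|X||\zeta|+|\zeta|^2\big)-2b\lambda|\zeta|^2,$$
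where $c_1$ does not depend on $b$ or $\lambda$. Choose $b<c_0/(2c_1)$ and then $\lambda$ large. The bound is now negative definite. Since $\zeta(0)=0$, the cost is at most $\operatorname{Tr}(P\Sigma_0)$, which proves (a).

In (1.1), the pair $(X,\zeta)$ solves a linear equation of the kind treated in Lemma A.1. Its averaged operator is the Stratonovich generator just used. This proves (b).

If $\operatorname{rank}[C\ \ D]=n$, then $C+DK$ is invertible for a dense set of gains. Perturb $K$ accordingly, keeping the strict inequality (4.2), and take $L=2N(C+DK)^{-1}-K$. Step 3 then applies with constant $P$. ∎

**Remark.** If $\nu=0$, or if the range of $CD$ lies in the range of $D$, then $\hat V_\nu=\hat V_0$. By Theorem 4.2, the controllers (5.1) are then asymptotically optimal among all causal controls of (1.1). This covers every two-state noise and every system with $C=0$.

It remains to compute $\hat K$. Problem $(\mathrm R_\nu)$ is an Itô problem with one Brownian motion and the data
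$$\hat A=\Pi\tilde AT,\qquad \hat B=\Pi\big[\tilde AU\ \ \ \tilde B\ \ \ \sqrt\nu\,CD\big],\qquad \hat C=\Pi CT,\qquad \hat D=\big[\Pi CU\ \ \ 0\ \ \ 0\big],$$
$$\hat Q=T^\top QT,\qquad \hat R=\operatorname{diag}(U^\top QU,R,R),\qquad \hat\Sigma=\Pi\Sigma_0\Pi^\top .$$
The last three matrices are positive definite. For such problems, Zhang and Jia (2024, Theorem 4.2) prove that gradient descent with a small enough constant stepsize, started at any stabilizer, remains stabilizing and converges linearly to the optimum. Combining their theorem with Theorems 4.2 and 5.1 above gives the following.

**Corollary 5.1.** *Let $r<n$ and let $\hat K_0$ be a stabilizer of $(\mathrm R_\nu)$. For every sufficiently small $s>0$, there is $q<1$ such that the iterates $\hat K_{j+1}=\hat K_j-s\nabla\hat J(\hat K_j)$ have the following property. For every $j$ and $\eta>0$, the iterate $\hat K_j$ yields a feedback (4.3) with*
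$$\limsup_{\varepsilon\to0}J(u)\le\hat V_\nu+q^j\big(\hat J(\hat K_0)-\hat V_\nu\big)+\eta .$$
*If the iteration is run on $(\mathrm R_0)$, the same bound with $\nu=0$ holds for a controller (5.1), both in (S) and in the limit of (1.1).*

The gains generally grow as $\eta\to0$, and the admissible range of $\varepsilon$ depends on $\eta$. The infimum need not be attained. For instance, it is zero whenever $r=n$, which includes all the hard instances of Theorem 3.1.

## 6 Examples

**A scalar plant.** Let $A=a$, $B=D=Q=R=1$ and $C=0$. Equation (2.2) becomes
$$1+2aP-(1+\beta^2\sigma^2)\frac{P^2}{1+P}=0 .$$
In the Stratonovich model, a static gain $k$ gives the second-moment growth rate $2(a+k)+2k^2$. The conditions for finite cost are as follows.

| Problem | Finite cost if and only if |
|---|---|
| Stratonovich, static gain | $a<1/4$ |
| Itô, the limit for $h\gg\varepsilon$ | $a<1/2$ |
| Limit for $\varepsilon/h\to\beta<\infty$ | $a<(1+\beta^2\sigma^2)/2$ |
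| Stratonovich, controller (5.1) | always; the infimum is $0$ |

For $a=1/3$, policy gradient converges on the Itô model. Its limit, like every static gain, is mean-square unstable in the Stratonovich model.

**Two noises with the same spectrum.** Let the chain redraw its state uniformly at rate one. Let $\xi$ take either the values $\pm1/\sqrt2$ or the values $0,\pm\sqrt3/2$. In both cases $\hat\psi=\xi$ and the covariance function is $\frac12e^{-|t|}$. However, $\nu=0$ in the first case and $\nu=1/8$ in the second.

Take $n=2$, $m=1$, $A=0$, $B=0$, $C=e_2e_1^\top$, $D=e_1$, and identity matrices $Q,R,\Sigma_0$. Problem $(\mathrm R_\nu)$ is
$$dz=(\tfrac12u+\sqrt\nu\,u')\,dt+v\,dW,$$
so $\hat V_\nu=(\frac14+\nu)^{-1/2}$. The limiting optimal costs are $2$ and $\sqrt{8/3}$.

## Appendix A. Auxiliary lemmas

Let $A_i(t)$, $C_i(t)$ and $\Theta_i(t)\succeq0$ be smooth matrix functions with a common period, and suppose $\langle C_i(t)\rangle=0$. For symmetric $P$, let the corrector $P'$ solve $(\Gamma P')_i=-(C_i^\top P+PC_i)$, and put
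$$\mathcal LP=\big\langle A_i^\top P+PA_i+C_i^\top P'_i+P'_iC_i\big\rangle .$$
This does not depend on the additive constant in $P'$. If $A_i=A$ and $C_i=\xi(i)C$, then $P'=\psi\,(C^\top P+PC)$, and $\mathcal L$ is the Stratonovich generator
$$P\mapsto(A+\tfrac12C^2)^\top P+P(A+\tfrac12C^2)+C^\top PC .$$

**Lemma A.1.** *Suppose a smooth $P(t)\succ0$ with the same period satisfies $\dot P+\mathcal LP+\langle\Theta\rangle\prec0$. Let $\dot Z=(A_i+\varepsilon^{-1}C_i+O(\varepsilon))Z$ with $i=\alpha^\varepsilon(t)$. Then*
$$\limsup_{\varepsilon\to0}\mathbb E\int_0^\infty Z^\top(\Theta_i+O(\varepsilon))Z\,dt\le\mathbb E|Z(0)|_{P(0)}^2 .$$

*Proof.* Put $F_i=A_i^\top P+PA_i+C_i^\top P'_i+P'_iC_i+\Theta_i$, and solve $\Gamma P''=\langle F\rangle-F$. The form $P+\varepsilon P'_i+\varepsilon^2P''_i$ is positive definite for small $\varepsilon$. Its generator plus the running cost equals $\dot P+\mathcal LP+\langle\Theta\rangle+O(\varepsilon)\prec0$. Apply Dynkin's formula. ∎

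If $\Theta_i\succ0$, reversing the strict inequality gives the corresponding lower bound in the same way.

**Lemma A.2.** *Let $\varepsilon,h\to0$ with $\varepsilon^2/h\to0$, and put $\psi_h=\psi-e^{h\Gamma/\varepsilon^2}\psi$. For fixed $P$, $K$ and $S$ with $\langle S\rangle=0$, define*
$$\Phi(x,i)=|x|_P^2+2\varepsilon\psi(i)\,x^\top P(C+DK)x+h\,x^\top S_ix .$$
*Start (1.1) at $(x,i)$ with the constant input $u$. Then the expected cost on $[0,h]$ plus the expected increment of $\Phi$ equals $h$ times (4.1).*

*Proof.* Regard $(x,u)$ as the state, with $\dot u=0$. Let $L_0$ and $L_1$ denote differentiation along $(Ax+Bu,0)$ and $(Cx+Du,0)$. The generator
$$\mathcal G=\varepsilon^{-2}\Gamma+\varepsilon^{-1}\xi L_1+L_0$$
acts on the finite-dimensional space of quadratic forms in $(x,u)$ that depend on $i$. All estimates below are in this space.

Let $\Gamma\rho=\frac12-\xi\psi$ and $\bar L=L_0+\frac12L_1^2$. For a form $f$ independent of $i$, put $f^\varepsilon=f+\varepsilon\psi L_1f+\varepsilon^2\rho L_1^2f$. Direct calculation gives
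$$\mathcal Gf^\varepsilon=\bar Lf+O(\varepsilon).\tag{A.1}$$
For $f=|x|^2+|u|^2$, the form $f^\varepsilon$ is comparable to $f$, and $\mathcal Gf^\varepsilon\le c\,f^\varepsilon$. By positivity, $e^{t\mathcal G}$ is bounded uniformly for $t\le1$ and small $\varepsilon$. Integrating (A.1) now gives
$$e^{t\mathcal G}f=f+O(\varepsilon+t).\tag{A.2}$$
Integrating it again, and using (A.2) for $\bar Lf$, gives
$$e^{h\mathcal G}(f+\varepsilon\psi L_1f)=f+\varepsilon\psi L_1f+h\bar Lf+O(\varepsilon^2+\varepsilon h+h^2).\tag{A.3}$$
The error is $o(h)$.

Next let $\langle\phi\rangle=0$, and let $g$ be independent of $i$. By Duhamel's formula and the exponential decay of $e^{t\Gamma}\phi$,
$$e^{h\mathcal G}(\phi g)-(e^{h\Gamma/\varepsilon^2}\phi)\,g=\int_0^he^{(h-t)\mathcal G}(\varepsilon^{-1}\xi L_1+L_0)\big(e^{t\Gamma/\varepsilon^2}\phi\big)g\,dt=O(\varepsilon).\tag{A.4}$$

Take $f=|x|_P^2$ and $g=2x^\top PD(u-Kx)$. Then
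$$\Phi=(f+\varepsilon\psi L_1f)-\varepsilon\psi g+hS .$$
Apply (A.3) to the first term and (A.4) to the other two. This yields
$$e^{h\mathcal G}\Phi-\Phi=h\bar Lf+\varepsilon\psi_hg-hS+o(h).$$
By (A.2), the expected cost on $[0,h]$ is $h(|x|_Q^2+|u|_R^2)+o(h)$. Finally, $\bar Lf+|x|_Q^2+|u|_R^2=H_P(x,u)$. ∎

The last lemma is a high-gain construction of the kind used in singular linear-quadratic control.

**Lemma A.3.** *Let $\hat K$ be a stabilizer of $(\mathrm R_\nu)$ with value matrix $\hat P$, and put $\bar P=\Pi^\top\hat P\Pi$. Let $\mathcal L$ be a linear map on symmetric matrices and let $\Theta\succ0$. Suppose the form $\mathcal L\bar P+\Theta$ vanishes at every $x=Tz+UK_vz$. Then for every $\eta>0$ there are $P\succ0$ and $N$ with*
$$\mathcal LP+PDN+N^\top D^\top P+\Theta\prec0,\qquad\operatorname{Tr}(P\Sigma_0)\le\hat J(\hat K)+\eta .$$
*In particular, for $\nu=0$ one can achieve (4.2) with this trace bound.*

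*Proof.* Put $E=U^\top(I-T\Pi)-K_v\Pi$. Then $EU=I$ and $\ker E=\{Tz+UK_vz\}$. For $b_0,b>0$, the matrix
$$P=(1+b_0)\bar P+bE^\top E$$
is positive definite. On $\ker E$, the form $\mathcal LP+\Theta$ equals $-b_0\Theta+O(b)$. Choose $b_0$ and then $b$ so small that this is negative definite and the trace bound holds.

Choose $N$ with $DN=-kUE$. Since $\bar PU=0$, we have $PDN=-kbE^\top E$. A form that is negative definite on $\ker E$ becomes negative definite after subtracting a large multiple of $E^\top E$. So any large $k$ suffices.

For the last claim, take $\Theta=Q+K^\top RK$, and let $\mathcal L=\mathcal L_K$ for the system $[\tilde A,C;\tilde B,D]$. The hypothesis follows from (2.4). ∎

## Appendix B. A disconnected set of stabilizers

Let $A=\operatorname{diag}(1,-3)$, $B=C=0$ and $D=I$. For
$$K=\pm\begin{pmatrix}0&-2\\2&0\end{pmatrix},$$
the Stratonovich generator maps $\operatorname{diag}(9,4)$ to $\operatorname{diag}(-2,-4)$. Both gains therefore belong to $\mathcal K^\circ$.

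If $K_{21}=0$, the solution started at $e_1$ is $e^{t+K_{11}W(t)}e_1$, whose second moment is at least $e^{2t}$. Thus $\mathcal K^\circ$ avoids the hyperplane $K_{21}=0$ and has points on both sides of it. This proves Lemma 3.1.

## Appendix C. Proof of Theorem 3.1

We use the following result of Berman and Karpinski (1999). There is $\kappa>0$ such that, given a graph of maximum degree three on $p$ vertices and a number $k$, it is NP-hard to distinguish a maximum cut of at least $k$ from one of at most $k-\kappa p$.

### C.1 The system

Fix a rational $\theta$ with $0<\theta\le\min(1/12,\kappa/10)$. Let the graph have $\ell$ edges and adjacency matrix $G$. For $t\in(\mathbb R\setminus\{0\})^p$, put
$$\Omega=I+\theta G,\qquad\varphi(t)=t^\top\Omega t+\sum_it_i^{-2}.$$
For a sign vector $s$,
$$2\varphi(s)=4p+4\theta\ell-8\theta\operatorname{cut}(s).\tag{C.1}$$

For general $t$, write $t_i=s_i(1+e_i)$ with $s=\operatorname{sign}t$. Then $t_i^2+t_i^{-2}\ge2+e_i^2$. Since $\|G\|\le3$,
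$$\varphi(t)\ge\varphi(s)+(1-3\theta)|e|^2-6\theta\sqrt p\,|e|\ge\varphi(s)-18\theta^2p.\tag{C.2}$$

Put $a_i=1+i/p$, $A_1=\operatorname{diag}(a_i)$ and $Z_{ij}=1/(a_i+a_j)$. The Cauchy matrix $Z$ is positive definite, and $A_1Z+ZA_1=\mathbf 1\mathbf 1^\top$. With $d=Z^{-1}\mathbf 1$, it follows that
$$(Z^{-1})_{ij}=\frac{d_id_j}{a_i+a_j}.$$
In particular, every $d_i$ is nonzero. Define
$$\Sigma_{ij}=\frac{2\Omega_{ij}(a_i+a_j)}{d_id_j}.$$
The matrix with entries $\Omega_{ij}(a_i+a_j)$ is strictly diagonally dominant, so $\Sigma\succ0$.

The instance has $n=m=p+1$, $B=C=0$, and
$$A=\operatorname{diag}(A_1,-\delta^{-4}),\quad D=\delta I,\quad Q=qI,\quad R=I,\quad\Sigma_0=\operatorname{diag}(\Sigma,1).$$
The small numbers $q$ and $\delta$ are chosen below. For $K\in\mathcal K^\circ$, the cost is $J^\circ(K)=q\operatorname{Tr}Y+\operatorname{Tr}(KYK^\top)$, where $Y\succ0$ solves
$$(A+\tfrac12\delta^2K^2)Y+Y(A+\tfrac12\delta^2K^2)^\top+\delta^2KYK^\top+\Sigma_0=0.\tag{C.3}$$

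For $b\in\mathbb R^p$ with nonzero entries, put $P_b=(\operatorname{diag}(b)\,Z\operatorname{diag}(b))^{-1}$. Then
$$P_bA_1+A_1P_b=P_bbb^\top P_b,\qquad\operatorname{Tr}(P_b\Sigma)+2|b|^2=2\varphi(1/b),$$
where $1/b$ is taken entrywise. If
$$(A_1+bg^\top)Y_1+Y_1(A_1+bg^\top)^\top+\Sigma'=0,\tag{C.4}$$
then multiplying by $P_b$ and taking traces gives
$$\operatorname{Tr}(P_b\Sigma')=|g|_{Y_1}^2-|g+P_bb|_{Y_1}^2.\tag{C.5}$$

The matrices $Z$ and $\Sigma$ and their inverses have polynomial bit size. We will take $q^{-1}\le2^{\operatorname{poly}(p)}$. The constants in all $O(\cdot)$ below are then at most $2^{\operatorname{poly}(p)}$, and they do not depend on $\delta$.

### C.2 A gain for each cut

For a sign vector $s$, take $b=s$, $g=-P_bb$ and
$$K_s=\begin{pmatrix}0&2\delta^{-2}b\\g^\top&0\end{pmatrix}.$$
The matrix $A_1+bg^\top=-P_b^{-1}A_1P_b$ is Hurwitz. Let $Y_1\succ0$ solve (C.4) with $\Sigma'=\Sigma$. It does not depend on $q$ or $\delta$, and its bit size is polynomial, uniformly in $s$.

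Since $\frac12\delta^2K_s^2=\operatorname{diag}(bg^\top,g^\top b)$, inserting $Y^0=\operatorname{diag}(Y_1,\delta^4/2)$ in the left side of (C.3) gives
$$\operatorname{diag}\big(2\delta^2bb^\top,\ \delta^4g^\top b+\delta^2|g|_{Y_1}^2\big)=O(\delta^2).$$
By Lemma 2.1, for small $\delta$ we have $K_s\in\mathcal K^\circ$ and $Y\preceq(1+O(\delta^2))Y^0$. By (C.5),
$$J^\circ(K_s)\le(1+O(\delta^2))\big(q\operatorname{Tr}Y^0+2\varphi(s)\big).$$
Choose $q$ and then $\delta$ small, both of polynomial bit size. We obtain
$$J^\circ(K_s)\le2\varphi(s)+\theta^2p<5p\qquad\text{for all }s.\tag{C.6}$$
The gain $K_{\mathbf 1}$ is the stabilizer supplied with the instance.

### C.3 A cut for each gain

Let $K\in\mathcal K^\circ$ satisfy $J^\circ(K)\le5p$. Then $Y=O(1)$ and $KY^{1/2}=O(1)$.

Multiply (C.3) by $Y^{-1}$ and take the trace. With $\tilde K=Y^{-1/2}KY^{1/2}$, this gives
$$\operatorname{Tr}(Y^{-1}\Sigma_0)=-2\operatorname{Tr}A-\delta^2\big(\operatorname{Tr}\tilde K^2+\|\tilde K\|_F^2\big)\le2\delta^{-4},$$
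because the bracket is nonnegative. Therefore
$$Y^{-1}=O(\delta^{-4}),\qquad K=O(\delta^{-2}),\qquad\delta^2K^2Y^{1/2}=O(1).\tag{C.7}$$

Write
$$Y=\begin{pmatrix}Y_1&y\\y^\top&y_0\end{pmatrix},\qquad K=\begin{pmatrix}F&f\\g^\top&f_0\end{pmatrix},\qquad b=\tfrac12\delta^2f .$$
We read (C.3) block by block, using (C.7).

- The last diagonal entry gives $2\delta^{-4}y_0=1+O(y_0^{1/2})+O(\delta^2)$. Hence $y_0=O(\delta^4)$, and then $y_0=\delta^4(\frac12+O(\delta^2))$.
- The off-diagonal block gives $(A_1-\delta^{-4}I)y=O(1)$, so $y=O(\delta^4)$.
- Testing with $(v,0)$, where $|v|=1$, gives $v^\top\Sigma v=O(|v|_{Y_1})$. Hence $Y_1^{-1}=O(1)$.

These estimates imply $Y\succeq(1-O(\delta^2))\operatorname{diag}(Y_1,y_0)$. It follows that $F=O(1)$ and
$$J^\circ(K)\ge(1-O(\delta^2))\big(|g|_{Y_1}^2+2|b|^2\big).\tag{C.8}$$

The upper left block of $\frac12\delta^2K^2Y$ is
$$\tfrac12\delta^2F\,(KY)_{11}+b\,(g^\top Y_1+f_0y^\top)=bg^\top Y_1+O(\delta^2).$$
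So (C.4) holds with $\Sigma'=\Sigma+O(\delta^2)\succeq(1-O(\delta^2))\Sigma$. Its $i$th diagonal entry reads
$$2a_i(Y_1)_{ii}+2b_i(Y_1g)_i+\Sigma'_{ii}=0,$$
which forces $b_i\ne0$. Now (C.5) and (C.8) give $J^\circ(K)\ge(1-O(\delta^2))\,2\varphi(1/b)$. Decrease $\delta$ if necessary, still with polynomial bit size. By (C.2),
$$J^\circ(K)\ge2\varphi(\operatorname{sign}b)-37\theta^2p.\tag{C.9}$$

### C.4 Conclusion

The set $\{K\in\mathcal K^\circ:J^\circ(K)\le5p\}$ is compact. Indeed, $K$, $Y$ and $Y^{-1}$ are bounded on it. Every limit point therefore satisfies (C.3) with $Y\succ0$, and is a stabilizer by Lemma 2.1.

By (C.1), (C.6) and (C.9), the minima in the two cases of the cut problem are separated by at least
$$8\theta\kappa p-38\theta^2p\ge4\theta\kappa p .$$
Both are below $5p$. The reduction takes polynomial time, so (a) follows.

The signs of $b$ divide the compact sublevel set into $2^p$ relatively open and closed parts. Each contains a gain $K_s$ of cost below $5p$, so a minimizer on each part is a local minimizer of $J^\circ$.

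For even $p\ge4$, take any cubic graph. It has a cut of size at least $3p/4$. By (C.1), (C.6) and (C.9), the minimum on the part with $\operatorname{sign}b=\mathbf 1$ exceeds the global minimum by at least $6\theta p-38\theta^2p\ge2\theta p$. This proves (b). ∎
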